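# Strongly inhibited populations of quadratic integrate-and-fire neurons: on the critical tail exp(−η^{1/3})

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inhibitory populations of quadratic integrate-and-fire (QIF) neurons have been found to behave alike for Lorentzian and Gaussian distributed inputs. We show that this fails at strong coupling, and we locate the boundary between the two behaviors. We work in the mean-field limit, with first-order synapses and without gap junctions. For every rational input density, and for densities proportional to $\exp(-c|\eta-\bar\eta|^\kappa)$ with $\kappa<1/3$, sufficiently strong inhibition leaves the asynchronous state as the only solution bounded for all past and future times. For $\kappa>1/3$, sufficiently strong inhibition makes that state linearly unstable and produces a periodic solution, in which the most excitable neurons fire in sharp volleys. At $\kappa=1/3$ we compute the value of $c$ at which linear stability changes. In particular, Gaussian populations can oscillate at every mean input, however negative, and they have a diversity-induced transition to synchrony. For the $q$-Gaussian approximation of order $n$, oscillations end at the coupling strength $\exp(5n\log n+O(n))$. We also prove that the volleys persist from explicit initial states, but we do not prove that the periodic solution is orbitally stable.

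**Key words.** quadratic integrate-and-fire, heterogeneity, inhibition, mean field, Weyl function

## 1. Introduction

Mutual inhibition is a basic source of brain rhythms, and differences between neurons are a basic obstacle to them. Exact mean-field models make this competition tractable, provided that the inputs follow a Lorentzian or another rational density [2, 3, 4, 5]. Can this assumption decide whether a network oscillates? And can a good enough rational density replace a Gaussian at all coupling strengths?

For Lorentzian inputs, Devalle, Roxin and Montbrió [6] computed the Hopf boundary of the inhibitory QIF network. It encloses a bounded range of couplings and requires a positive mean input. Pyragas and Pyragas [4] found that the oscillatory region grows as $q$-Gaussian densities approach the Gaussian.

Pietras and Montbrió [1] compared Lorentzian, Gaussian and uniform inputs by numerical continuation, representing the last two by rational densities of order 20. With gap junctions they found the Lorentzian to be exceptional, as it is for active rotators [7]. With inhibition alone they found only quantitative differences between Lorentzian and Gaussian inputs. Both needed a positive mean input to oscillate, and only uniform inputs showed a diversity-induced transition [1, §§4.1 and 5].

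We determine how far this last comparison extends. Consider an infinite population

$$\dot V=V^2+\eta-h(t),\qquad \dot h=-h+Kr(t). \tag{1.1}$$

A neuron spikes at $V=+\infty$ and is reset to $-\infty$. The inputs $\eta$ have density $g$, the population firing rate is $r$, and $h$ is the inhibitory current, with coupling strength $K>0$.

**Remark 1.1.** This is the model of [1, §4.1] with $K=-J$, $h=Ks$ and unit time constants. In units of the membrane time, a synaptic time constant $\tau$ is removed by replacing $(t,V,\eta,K)$ with $(t/\tau,\tau V,\tau^2\eta,\tau K)$.

**Definition 1.2.** A continuous probability density $g$ has a *regular tail*, with constants $A,\eta_0\ge1$, if it is positive and $C^4$ on $[\eta_0,\infty)$ and its local tail exponent $\alpha(\eta)=-\eta g'(\eta)/g(\eta)$ satisfies

$$\alpha(\eta)\ge\tfrac74,\qquad \alpha(y)\ge\tfrac12\alpha(\eta),\qquad |\eta^j\alpha^{(j)}(\eta)|\le A\alpha(\eta)$$

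for $y\ge\eta\ge\eta_0$ and $j=1,2,3$.

We assume this throughout. Rational, Gaussian and stretched exponential densities all qualify. Unless stated otherwise, constants $C$ and the constants implicit in $\asymp$ depend only on $A$.

Under constant inhibition the firing rate is $r_0(h)=\pi^{-1}\int\sqrt{(\eta-h)_+}\,g(\eta)\,d\eta$. The *asynchronous state* is the unique solution $h=B$ of $B=Kr_0(B)$, and $B$ increases to infinity with $K$. Our results are governed by the number

$$\Lambda=\frac{\alpha}{B^{1/3}},\qquad\text{where }\alpha=\alpha(B). \tag{1.2}$$

To interpret it, note that the active neurons occupy a band of inputs of width about $B/\alpha$. If each of them fires once, $h$ rises by about $\Lambda^{3/2}$ times this width.

In section 2 we find the value of $\Lambda$ at which the asynchronous state loses linear stability as $K\to\infty$. In section 3 we describe the dynamics in a form that does not require a rational density. In section 4 we prove the main result: for large $B$, small $\Lambda$ excludes all collective oscillations, and large $\Lambda$ produces periodic volleys. Section 5 discusses the scope of the results.

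The linear analysis follows [2, 8]. Periodic solutions of related mean-field equations have been computed through Riccati equations [9] and constructed near Hopf points for stochastic neurons [10]. Our volleys combine two known mechanisms: synchronization by decaying inhibition [11], and the silencing of less excitable cells by those that fire first [12]. To our knowledge, the critical tail and the nonlinear theorems on both sides of it are new.

## 2. Stationary mean-field theory at strong inhibition

### 2.1. The band of active neurons

Put $\delta=B/\alpha$ and $f(u)=g(B+\delta u)/g(B)$.

**Lemma 2.1.** *If $B\ge2\eta_0$, then*

$$\big|\log\big(-f'(u)/f(u)\big)\big|\le(A+1)\,|\log(1+u/\alpha)|\qquad(u\ge-\alpha/2), \tag{2.1}$$

$$f(u)\le\min\{(1+u/\alpha)^{-\alpha/2},\,(1+2u/7)^{-7/4}\}\qquad(u\ge0), \tag{2.2}$$

$$|f^{(j)}(u)|\le C(1+|u|)^{-j-1/2}\qquad(u\ge-\tfrac12,\ 0\le j\le4), \tag{2.3}$$

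$$Kg(B)=\frac{\pi\Lambda^{3/2}}{\int_0^\infty\sqrt u\,f(u)\,du}\asymp\Lambda^{3/2}. \tag{2.4}$$

*As $\alpha\to\infty$, $f\to e^{-u}$ in $C^1_{\rm loc}$ and $Kg(B)/\Lambda^{3/2}\to2\sqrt\pi$.*

*Proof.* With $\eta=B+\delta u$ we have $-f'/f=B\alpha(\eta)/(\eta\alpha)$. Together with $|\eta\alpha'(\eta)|\le A\alpha(\eta)$, this gives (2.1).

Next, $\log(1/f)=\int_B^\eta\alpha(y)\,dy/y$, so $f\le(1+u/\alpha)^{-\max(\alpha/2,\,7/4)}$ for $u\ge0$. This implies (2.2), by Bernoulli's inequality when $\alpha\ge7/2$.

Differentiating $g'=-\alpha(\eta)g/\eta$ gives $|g^{(j)}|\le C(\alpha(\eta)/\eta)^jg$, which proves (2.3) for $u\le1$. For $u\ge1$, integration over $[(B+\eta)/2,\eta]$ shows that $(\eta-B)\alpha(\eta)/\eta\le C\log(1/f)$. Therefore
$$u^j|f^{(j)}|\le Cf\log^j(1/f)\le C\sqrt f,$$
and (2.3) follows from (2.2).

The identity in (2.4) is $B=Kr_0(B)$. The remaining claims follow from (2.1), (2.2) and dominated convergence. ∎

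### 2.2. Linear stability of the asynchronous state

Linearizing the Lorentzian ansatz as in [2] gives the characteristic function

$$\mathcal E(\lambda)=1+\lambda+\frac K\pi\int_0^\infty\frac{2\sqrt x\,g(B+x)}{\lambda^2+4x}\,dx,\qquad\operatorname{Re}\lambda>0 .$$

We call the state *linearly unstable* if $\mathcal E$ has a zero there. We call it *linearly stable* if the continuous extension of $\mathcal E$ to $\operatorname{Re}\lambda\ge0$ has no zero.

Let $y_*=0.9241\ldots$ be the unique positive critical point of Dawson's function $D(y)=e^{-y^2}\int_0^ye^{s^2}ds$, and put

$$\Lambda_c=\big(2e^{y_*^2}/\sqrt\pi\big)^{2/3}=1.915\ldots$$

**Theorem 2.2.** *Fix $g$ with a regular tail, and suppose that $\Lambda\to\Lambda_\infty\in[0,\infty]$ as $K\to\infty$. For all large $K$, the asynchronous state is linearly stable if $\Lambda_\infty<\Lambda_c$ and linearly unstable if $\Lambda_\infty>\Lambda_c$.*

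*Proof.* The integral in $\mathcal E$ is a Cauchy transform of an integrable, uniformly Hölder function. It is therefore bounded and continuous up to the imaginary axis. There, $\mathcal E(0)>0$ and
$$\operatorname{Im}\mathcal E(i\omega)=\omega\big[1-\tfrac14Kg(B+\omega^2/4)\big].$$

Recall that $g$ decreases strictly on $[B,\infty)$. If $Kg(B)\le4$, the argument principle gives stability. By (2.4), this covers $\Lambda_\infty=0$.

If $Kg(B)>4$, the imaginary part changes sign exactly once on $(0,\infty)$, from negative to positive, at some $\omega_0$. The argument principle then gives no zeros if $\mathcal E(i\omega_0)>0$, and two zeros if $\mathcal E(i\omega_0)<0$.

Suppose that $0<\Lambda_\infty<\infty$, so that $\alpha\to\infty$. The number $y=\omega_0/(2\sqrt\delta)$ solves $Kg(B)f(y^2)=4$. By Lemma 2.1, $e^{y^2}\to\frac12\sqrt\pi\,\Lambda_\infty^{3/2}$ and
$$\frac{\mathcal E(i\omega_0)}\alpha=\frac1{\sqrt\pi}\,\mathrm{p.v.}\!\int_0^\infty\frac{\sqrt u\,e^{-u}}{u-y^2}\,du+o(1)=1-2yD(y)+o(1).$$
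The function $1-2yD(y)=D'(y)$ has the sign of $y_*-y$, which proves the claim.

If $\Lambda_\infty=\infty$, then (2.2) and (2.4) give $B^{-1/3}\mathcal E(B^{1/3}z)\to z+2/z^2$, locally uniformly in $\operatorname{Re}z>0$. The limit vanishes at $2^{1/3}e^{\pm i\pi/3}$, so Hurwitz's theorem gives instability. ∎

## 3. Dynamic mean-field theory for general distributions

### 3.1. Firing rate via Weyl functions

Let $h$ be bounded and continuous, and start all neurons from $V=-\infty$ at time $L$. The substitution $V=-\psi'/\psi$ gives
$$-\psi''+h\psi=\eta\psi,\qquad\psi(L)=0,$$
and spikes are the zeros of $\psi$. We use standard Sturm–Liouville and Weyl theory [13].

Let $\mu_n(t)$ and $\phi_n$ be the Dirichlet eigenvalues and normalized eigenfunctions on $(L,t)$. Neuron $\eta$ emits its $n$th spike at time $t$ exactly when $\eta=\mu_n(t)$. Hadamard's formula [14] reads $\dot\mu_n=-\phi_n'(t)^2$. Hence

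$$r(t)=\int g\,d\nu_t,\qquad\text{where $\nu_t$ has mass $\phi_n'(t)^2$ at each $\mu_n(t)$.} \tag{3.1}$$

For a complex input $\zeta$ with $\operatorname{Im}\zeta>0$, the voltage $m(t;\zeta)$ is the Herglotz function of this measure:

$$m(t;\zeta)=\text{real constant}+\int\Big(\frac1{\eta-\zeta}-\frac\eta{1+\eta^2}\Big)d\nu_t(\eta). \tag{3.2}$$

A bounded potential is in the limit point case at $-\infty$. This means that the flow of $\dot m=m^2+\zeta-h$ from time $s$ to time $t$ maps the closed upper half-plane into a disc that shrinks to a point as $s\to-\infty$. That point is the Weyl function $-\psi'(t)/\psi(t)$, where $\psi$ is the solution in $L^2(-\infty,t)$. Through (3.2) and (3.1), it defines $\nu_t$ and $r$ for $L=-\infty$. For constant $h$ one obtains $m=i\sqrt{\zeta-h}$ and $r=r_0(h)$.

**Lemma 3.1.** *Let $L$ be finite, $h\ge h_-$ on $[L,t]$, and $E>h_-$. Let $S$ solve $S''=(h-E)S$ with $S(t)=0$ and $S'(t)=-1$. If $S>0$ on $[s,t)\subset[L,t)$, then*

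$$\nu_t((-\infty,E])\le\sqrt{E-h_-}\,/\,S(s)^2. \tag{3.3}$$

*Moreover, for every $E$, and also for $L=-\infty$,*

$$\nu_t((-\infty,E])\le(E-h_-)_+^{3/2}. \tag{3.4}$$

*Proof.* If $\mu_n\le E$, Sturm comparison gives $|\phi_n(s)|\ge|\phi_n'(t)|S(s)$. So it suffices to bound $\Sigma=\sum_{\mu_n\le E}\phi_n(s)^2$.

The function $u=\sum_{\mu_n\le E}\phi_n(s)\phi_n$ vanishes at both endpoints and has $u(s)=\|u\|_2^2=\Sigma$. Thus
$$\Sigma^2\le\|u\|_2\|u'\|_2\le\sqrt{E-h_-}\;\Sigma,$$
which proves (3.3).

For (3.4), take $t-s=\frac\pi2(E-h_-)^{-1/2}$ and compare $S$ with a sine. If this $s$ precedes $L$, no eigenvalue is at most $E$. The bound passes to $L=-\infty$, because pointwise convergence of Herglotz functions implies vague convergence of their measures. ∎

**Lemma 3.2.** *Let $h_k\to h$ locally uniformly, with a common bound. Let $t_k\to t$ and $L_k\to L\in[-\infty,t)$. Then the corresponding rates satisfy $r_k(t_k)\to r(t)$.*

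*Proof.* For finite $L$, continuous dependence gives $m_k(t_k;\zeta)\to m(t;\zeta)$. For $L=-\infty$, fix $s<t$. The discs obtained from time $s$ contain $m_k(t_k;\zeta)$ and converge to the disc for $h$. Letting $s\to-\infty$ gives the same conclusion.

Hence the measures converge vaguely. By (3.4) and $g=O(\eta^{-7/4})$, the tails of the integrals (3.1) are uniformly small. ∎

We consider two kinds of solution of (1.1).

- A *reset solution* has finite $L$ and $h(L)\ge0$. Such solutions exist globally by Peano's argument, since $r$ is a bounded, continuous and causal functional of $h\ge0$. We do not need their uniqueness.
- An *entire solution* has $L=-\infty$ and bounded $h\in C^1(\mathbb R)$.

### 3.2. Rational distributions

For rational $g$, (3.2) gives $\pi r=\operatorname{Im}\big[2\pi i\sum_k\operatorname{Res}(gm;\zeta_k)\big]$, where the $\zeta_k$ are the poles in the upper half-plane. The values of $m$ at these poles, together with $\zeta$-derivatives at multiple poles, satisfy a closed system. These are the firing rate equations of [1, §3], whose variable $w$ is related to ours by $m(t;\zeta)=i\,\overline{w(t;\bar\zeta)}$.

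Conversely, consider an orbit of those equations that is bounded for all times and is physical, meaning that $\operatorname{Re}w>0$ at each pole. By the shrinking discs, its pole values are those of the Weyl function. Each derivative variable solves a linear equation whose homogeneous solution $\psi^{-2}$ is unbounded, so it also agrees with that of the Weyl function. Thus every physical limit cycle or chaotic attractor of these equations consists of entire solutions.

### 3.3. Deviation from the stationary firing rate

**Lemma 3.3.** *Let $L=-\infty$, and let $h\in C^1$ satisfy $\sup h-\inf h\le\ell$. If $\gamma\in C^4$ is supported in $[h(t)-\ell,h(t)+\ell]$, then, with an absolute constant $C$,*

$$\Big|\int\gamma\,d\nu_t-\frac1\pi\int\gamma(\eta)\sqrt{(\eta-h(t))_+}\,d\eta\Big|\le C\|\dot h\|_\infty\max_{j\le4}\ell^j\|\gamma^{(j)}\|_\infty .$$

*Proof.* By translation and scaling, assume that $t=0$, $h(0)=0$ and $\ell=1$. Let $\zeta=x+iy$ with $|x|\le1$ and $0<y\le1$. Put $m_0=i\sqrt\zeta$ and $\psi_0(s)=e^{-m_0s}$. Then $|\psi_0(s)|\le e^{ys/3}$ for $s\le0$.

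Normalize the $L^2$ solution by $\psi(0)=1$. The difference $\psi-\psi_0$ vanishes at $0$ and satisfies $(-\partial_s^2+h-\zeta)(\psi-\psi_0)=-h\psi_0$. The resolvent bound therefore gives $\|\psi\|_2\le(1+1/y)\|\psi_0\|_2$. By the Wronskian identity,
$$|m-m_0|=\Big|\int_{-\infty}^0h\psi\psi_0\Big|\le\|\dot h\|_\infty\|\psi\|_2\|s\psi_0\|_2\le C\|\dot h\|_\infty y^{-3}.$$

We now apply the Helffer–Sjöstrand formula [15]. Take a smooth cutoff $\chi$ that is supported in $[-1,1]$ and equals $1$ near $0$. The extension $\tilde\gamma(\zeta)=\chi(y)\sum_{j\le3}\gamma^{(j)}(x)(iy)^j/j!$ satisfies $|\bar\partial\tilde\gamma|\le C|y|^3\|\gamma\|_{C^4}$. With $m(\bar\zeta)=\overline{m(\zeta)}$, the Cauchy–Pompeiu formula and (3.2) give
$$\int\gamma\,d\nu_0=\frac1\pi\iint m\,\bar\partial\tilde\gamma\,dx\,dy .$$
Subtracting the same formula for $m_0$ proves the lemma. ∎

## 4. Nonuniversal collective dynamics under strong inhibition

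**Theorem 4.1.** *Let $g$ have a regular tail. There are constants $0<\Lambda_-<\Lambda_+$ depending only on $A$, and $B_0$ depending only on $A$ and $\eta_0$, such that the following holds whenever $B\ge B_0$.*

**(a)** *If $\Lambda\le\Lambda_-$, then $h\equiv B$ is the only entire solution. Every reset solution satisfies $h(t)\to B$ and $r(t)\to r_0(B)$.*

**(b)** *If $\Lambda\ge\Lambda_+$, there is a periodic entire solution whose amplitude and period $T$ satisfy*
$$\max h-\min h\asymp\alpha^2,\qquad e^T-1\asymp\alpha^2/B .$$
*In each period, all but a fraction $1/\Lambda$ of the spikes fall in a window of length $T/\sqrt\Lambda$. Moreover, every reset solution with $h(L)\ge B+\alpha B^{1/3}$ satisfies $\liminf h\le B$ and $\limsup h\ge B+\alpha^2/C$.*

### 4.1. Heavy tails ($\Lambda\le\Lambda_-$)

Write $F(\eta)=\int_\eta^\infty g$.

**Proposition 4.2.** *There is an absolute constant $c_0>0$ with the following property. Suppose that, for some $d>0$, $g$ is $C^4$ on $[B-2d,\infty)$ and*
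$$KF(B-d)\le d,\qquad Kd^j|g^{(j)}(B+du)|\le c_0(3+u)^{-j-1/2}\quad(u\ge-2,\ 0\le j\le4).$$
*Then the conclusions of Theorem 4.1(a) hold.*

*Proof.* Let $h$ be an entire solution. We first show that $|h-B|\le d$.

If $h\le B$ on $[s,t]$, each neuron with $\eta>B$ spikes there at least $(t-s)\sqrt{\eta-B}/\pi-1$ times. This holds for every finite $L<s$, so the resulting bound on $\int r$ passes to $L=-\infty$. Since $Kr_0(B)=B$, we obtain
$$h(t)-h(s)\ge\int_s^t(B-h)-KF(B).$$

Given $t$ with $h(t)<B$, take for $s$ the last earlier time with $h(s)=B$. If there is no such time, the integral stays bounded as $s\to-\infty$, so $h(s)\to B$ along a sequence. In both cases $h(t)\ge B-KF(B)\ge B-d$.

It follows that neurons with $\eta\le B-d$ never spike. If $h\ge B$ on $[s,t]$, the others spike there at most $(t-s)\sqrt{(\eta-B)_+}/\pi+1$ times. The same argument gives $h\le B+KF(B-d)\le B+d$.

Use a smooth dyadic partition of unity to write $g=\sum_{k\ge0}\gamma_k$ on $[B-d,\infty)$. Here $\gamma_0$ is supported in $[B-2d,B+2d]$, and $\gamma_k$ in $[B+2^{k-1}d,B+2^{k+1}d]$ for $k\ge1$. Apply Lemma 3.3 to $\gamma_k$ with $\ell=2^{k+2}d$ and sum over $k$. This gives
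$$M:=K\sup_t|r(t)-r_0(h(t))|\le Cc_0\|\dot h\|_\infty\sum_k2^{-k/2}\le\tfrac14\|\dot h\|_\infty$$
if $c_0$ is small. The norm $\|\dot h\|_\infty$ is finite by (3.4).

The function $G(h)=h-Kr_0(h)$ is strictly increasing, and $|\dot h+G(h)|\le M$. If $|G(h(t))|>M$ at some time, then $h$ is unbounded in the past. Hence $|G(h)|\le M$ and
$$\|\dot h\|_\infty\le2M\le\tfrac12\|\dot h\|_\infty .$$
So $h$ is constant and equals $B$.

A reset solution is bounded and Lipschitz by (3.4). By Lemma 3.2, every limit of its forward translates is an entire solution. Therefore $h\to B$, and the same lemma gives $r\to r_0(B)$. ∎

*Proof of Theorem 4.1(a).* Take $d=\delta/4$. By (2.2)–(2.4), both hypotheses of Proposition 4.2 hold once $\Lambda$ is small. ∎

### 4.2. Light tails ($\Lambda\ge\Lambda_+$)

Put $\varepsilon=B^{-1/3}$, measure time in units of $\varepsilon$, and multiply voltages by $\varepsilon$. With $\eta=B+B^{2/3}x$ and $h=B+B^{2/3}H$, (1.1) becomes

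$$V'=V^2+x-H,\qquad H'=-1-\varepsilon H+R,\qquad R=\int p\,d\nu_t, \tag{4.1}$$

where $p(x)=Kg(B)f(\Lambda x)$. Throughout this subsection $\varepsilon$ is small and $\Lambda$ is large, with no relation imposed between them. A quantity is *negligible* if it is at most $Ce^{-\sqrt\Lambda/C}$. Multiplying it by a power of $\Lambda$ keeps it negligible.

By Lemma 2.1, $p(0)\asymp\Lambda^{3/2}$ and

$$\Lambda/2\le-p'/p\le2\Lambda\ \text{ on }[-5,5],\qquad p(x)\le p(0)(1+x)^{-\Lambda/2}\ \text{ for }x\ge0. \tag{4.2}$$

Hence $p(x_*)=\Lambda^3$ for some $x_*\in(-0.1,0)$. Let $P(x)=\int_x^1p$ for $x\le1$, and $P=0$ beyond $1$. Then $P\le2p/\Lambda$ on $[-5,5]$, and $P\ge p/(4\Lambda)$ on $[-5,\frac12]$.

As long as $H\ge-3$, (3.4) and (4.2) show that the neurons with $x>1$ contribute negligibly to $R$.

#### 4.2.1. Release from inhibition

Without spikes, the inhibition follows
$$H_f(t)=(e^{-\varepsilon t}-1)/\varepsilon\ge-t .$$
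Define $t_0<0$ by $H_f(t_0)=\Lambda$. Then $\log(1+\Lambda)\le|t_0|\le\Lambda$, and $H_f\ge\Lambda/2$ on $[t_0,t_0+2]$.

For $t\in[-1,3]$, let $\mu(t)$ be the lowest eigenvalue of $-\partial_s^2+H_f$ on $(t_0,t)$, with $\phi'(t_0)=\phi(t)=0$. Let $\phi=\phi_t$ be its positive normalized eigenfunction. Under $H_f$, the neuron $x=\mu(t)$ started at $V(t_0)=0$ first spikes at time $t$.

**Lemma 4.3.** *Uniformly for $t\in[-1,3]$, the function $\phi$ is negligible on $[t_0,t_0+1]$, and*
$$1-t\le\mu(t)\le2.6-t,\qquad\tfrac12\le-\mu'(t)=\phi'(t)^2\le2,\qquad\phi(s)^2\le2(t-s)^2 .$$

*Proof.* Inserting a Neumann condition at $t-1$ gives $\mu\ge\min(1,\pi^2/4)-t$. The Rayleigh quotient of $(t-s)e^{s-t}$ tends to $5/2-t$ as $\varepsilon\to0$ and $\Lambda\to\infty$, which gives the upper bound.

On $[t_0,t_0+2]$ we have $\phi''\ge\Lambda\phi/4$. Thus $\phi$ increases there, and $\phi(t_0+1+u)\ge\phi(t_0+1)\cosh(u\sqrt\Lambda/2)$ for $0\le u\le1$. Since $\|\phi\|_2=1$, the value $\phi(t_0+1)$ is negligible.

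Integrating $(\phi'^2-(H_f-\mu)\phi^2)'=(1+\varepsilon H_f)\phi^2$ gives
$$\phi'(t)^2+(\Lambda-\mu)\phi(t_0)^2=1+\varepsilon\int H_f\phi^2 .$$
The last integral lies between $-3$ and $\mu$. With Hadamard's formula, this gives the bounds on $\mu'$.

Finally, $\phi$ is concave on the terminal interval where $H_f<\mu$, and it increases before that interval. So $\phi(s)\le|\phi'(t)|(t-s)$. ∎

#### 4.2.2. One volley

Fix the absolute constants
$$C_1=8e^2,\quad C_2=4+512C_1,\quad c_3=\tfrac14e^{-2C_2},\quad C_4=2/\sqrt{c_3},\quad C_5=9e^{4C_4}.$$
Define $t_1\in(1,2.7)$ by $\mu(t_1)=x_*$, and put
$$t_2=t_1+\Lambda^{-1/2},\qquad x_0=\mu(t_1+C_4/\Lambda)\in[x_*-2C_4/\Lambda,\,x_*).$$

Suppose that all neurons are reset at a finite time $L\le t_0$. We call a continuous input $H$ *prepared* if:

- $H\ge-3$ on $[L,t_0]$;
- $H\ge\Lambda$ on $[t_0-1,t_0]\cap[L,t_0]$, and $H(t_0)=\Lambda$;
- every neuron with $x\le x_0$ has $V(t_0)\in[-\infty,0]$.

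We continue such an input using a bounded trial rate $a\ge0$:

$$H(t)=H_f(t)+\int_{t_0}^te^{-\varepsilon(t-s)}a(s)\,ds,\qquad t\ge t_0. \tag{4.3}$$

Let $R$ be the rate that this input produces. Equation (4.1) holds exactly when $R=a$. Write $N_a(t)=\int_{t_0}^ta$, and consider three conditions on a rate $a$:

- **(V1)** $N_a(t)\le C_1\Lambda^2e^{-\Lambda(t_1-t)/4}+1/\Lambda$ for $t_0\le t\le t_1$.
- **(V2)** $N_a(t_1)\ge c_3\Lambda^2$.
- **(V3)** $N_a(t_2)\le C_5\Lambda^2$, with $a\le\Lambda^4$ up to $t_2$ and $a\le\Lambda^{-4}$ afterwards.

**Lemma 4.4.** *For every prepared input continued by (4.3), the following statements hold.*

1. *$R$ satisfies (V1).*
2. *If $a$ satisfies (V1), then $R$ satisfies (V2).*
3. *If $a$ satisfies (V1) and (V2), then $H\ge c_3\Lambda^2/2$ on $[t_1,5]$. Let $t_3\in(5,\infty]$ be the first time after $t_1$ with $H=\Lambda$. Then $R$ satisfies (V3) up to $t_3$. If $t_3$ is finite, shifting $t_3$ to $t_0$ gives a prepared input again.*

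*Proof.* We start with three observations.

*Few spikes per neuron.* A neuron with $x\le1$ spikes at most four times in $[t_0,3]$. It spikes at most once in $[t_0,-1]$, where $H\ge1$. In $[-1,3]$ we have $x-H\le4$, so its spikes are at least $\pi/2$ apart.

*A barrier bound.* Suppose that $H\ge-3$ on $[L,t]$, that $H\ge1$ on $[s,t]$, and that $H\ge1+k^2$ on $[s,s+\ell]\subset[s,t]$. Then (3.3) gives

$$\nu_t((-\infty,1])\le2k^2/\sinh^2(k\ell). \tag{4.4}$$

If $H\ge1$ on all of $[L,t]$, the left side is zero.

*Silent neurons.* The neurons with $x\le x_0$ stay below the voltage $\bar V$ of neuron $x_0$ driven by $H_f$ from $\bar V(t_0)=0$. This voltage first blows up at $t_1+C_4/\Lambda$, and it satisfies $\bar V'\ge\bar V^2$ after $t_1$. So these neurons do not spike in $(t_0,t_1]$, and they have

$$V(t_1)\le\Lambda/C_4. \tag{4.5}$$

All other neurons have weight $p(x)\le p(x_0)\le e^{4C_4}\Lambda^3$.

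*Part 1.* For $t\le-1$, apply (4.4) with $s=\min(t_0,t-1)$, $\ell=1$ and $k^2=\Lambda/4$. It shows that $R(t)$ is negligible.

For $-1\le t\le t_1$, put $E=\mu(t)-1/\Lambda$, and let $S$ be the solution in Lemma 3.1 for the potential $H_f$. Comparison gives $S\ge\phi/|\phi'(t)|>0$ on $[t_0,t)$. The Wronskian identity then gives
$$-S'(t_0)\phi(t_0)=\frac1\Lambda\int_{t_0}^tS\phi\ge\frac1{\sqrt2\,\Lambda}.$$
The equation for $S$ also gives $|S'(t_0)|\le2\Lambda\max_{[t_0,t_0+1]}S$. Since $\phi(t_0)$ is negligible, so is the reciprocal of this maximum. Replacing $H_f$ by $H\ge H_f$ only increases $S$. By (3.3), $\nu_t((-\infty,E])$ is therefore negligible.

Because $\mu$ decreases, the neurons with $x\le\mu(t)-1/\Lambda$ contribute negligibly to $N_R(t)$. Counting the spikes of the others gives
$$N_R(t)\le4P(\mu(t)-1/\Lambda)+\text{negligible}.$$
Now $\mu(t)\ge x_*+(t_1-t)/2$, so (4.2) yields (V1).

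*Part 2.* Let $\phi=\phi_{t_1}$ and $\theta(s)=\min(s-t_0,1)$. The function $\theta\phi$ vanishes at $t_0$ and $t_1$, and $\|\theta\phi\|_2^2\ge1/2$. Using $H-H_f\le N_a$, (V1) and Lemma 4.3, we find
$$\begin{aligned}\int\big[((\theta\phi)')^2+(H-x_*)\theta^2\phi^2\big]&=\int\big[\theta'^2+(H-H_f)\theta^2\big]\phi^2\\&\le\frac2\Lambda+2C_1\Lambda^2\int_0^\infty u^2e^{-\Lambda u/4}\,du=\frac{C_2}{2\Lambda}.\end{aligned}$$

So the lowest Dirichlet eigenvalue for $H$ on $(t_0,t_1)$ is at most $x_*+C_2/\Lambda$. Every neuron above this value spikes in $(t_0,t_1)$, whatever its initial voltage. Hence
$$N_R(t_1)\ge P(x_*+C_2/\Lambda)\ge c_3\Lambda^2 .$$

*Part 3.* By (V1), $N_a(0)\le1$. On $[t_1,5]$ we therefore have
$$H\ge-5+e^{-5\varepsilon}(c_3\Lambda^2-1)\ge c_3\Lambda^2/2 .$$

On this interval, a neuron with $x\le x_0$ and $0\le V\le\Lambda/C_4$ has $V'\le-c_3\Lambda^2/4$. By (4.5), every neuron with $x\le x_0$ thus reaches $V\le0$ before time $5$ without spiking. It remains there until $t_3$.

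Only neurons with $x>x_0$ therefore contribute to $R$ on $(t_0,t_3]$. Now (3.4) gives $R\le\Lambda^4$, and counting spikes gives
$$N_R(t_2)\le4P(x_0)+\text{negligible}\le C_5\Lambda^2 .$$
For $t_2\le t\le t_3$, apply (4.4) with $s=t_1$, $\ell=\Lambda^{-1/2}$ and $k^2=c_3\Lambda^2/4$. It shows that $R(t)$ is negligible, which completes (V3).

Finally, $H\ge-3$ up to $t_3$ and $H\ge\Lambda$ on $[t_3-1,t_3]$. So the shifted input is prepared. ∎

#### 4.2.3. Periodic and persistent volleys

*Proof of Theorem 4.1(b).* Let $\mathcal A$ be the set of nonnegative functions on $[t_0,5+2C_5\Lambda^2]$ that satisfy (V1)–(V3). It is convex, and it is compact and metrizable in the weak $L^2$ topology. It contains $c_3\Lambda^3\mathbf 1_{[t_1-1/\Lambda,\,t_1]}$, so it is nonempty.

For $a\in\mathcal A$, the input (4.3) has $H(t_2)\le C_5\Lambda^2$. After $t_2$ it satisfies $H'\le-1/2$ whenever $H\ge0$. Hence $t_3\le3+2C_5\Lambda^2$, and $t_3$ depends continuously on $a$.

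Extend $H$ periodically from $[t_0,t_3]$, and reset the neurons at $L=t_0-j(t_3-t_0)$ for an integer $j\ge0$. By Lemma 4.4 and induction, every cycle begins with a prepared input. So the rate on $[t_0,t_3]$ satisfies (V1)–(V3). By Lemma 3.2, so does its limit $R$ as $j\to\infty$.

Thus $a\mapsto R\,\mathbf 1_{[t_0,t_3]}$ maps $\mathcal A$ into itself. Weak convergence of $a$ implies locally uniform convergence of the periodic inputs. By Lemma 3.2, the rates then converge pointwise and boundedly, so the map is continuous. The Schauder–Tychonoff theorem gives a fixed point. Its rate $R$ is continuous and periodic, so it is a periodic entire solution of (4.1).

This solution has $\max H\asymp\Lambda^2$. By (V1), it also has $-3\le\min H\le H(1/2)<0$. Its amplitude in the original units is therefore of order $B^{2/3}\Lambda^2=\alpha^2$.

Its period is $T=\varepsilon(t_3-t_0)$. Evaluating (4.3) at $t_3$ gives
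$$e^T-1=\varepsilon\int_{t_0}^{t_3}e^{\varepsilon s}R(s)\,ds .$$
The part up to $t_2$ is of order $\varepsilon\Lambda^2=\alpha^2/B$, and the rest is at most $\Lambda^{-4}(e^T-1)$. This proves the estimate for $T$.

Outside $[t_1-\Lambda^{-1/2},t_2]$, the integral of $R$ over one period is at most $2/\Lambda$. The total is at least $c_3\Lambda^2$. Since $t_3-t_0>2$, this proves the claim about the window.

Finally, consider a reset solution with $h(L)\ge B+\alpha B^{1/3}$, that is, with $H(L)\ge\Lambda$. While $H\ge\Lambda$, the neurons with $x\le1$ keep $V\le0$, and $R$ is negligible. So $H$ falls to $\Lambda$, and at that moment the input is prepared.

Apply the three parts of Lemma 4.4 in turn with $a=R$. They show that $H$ becomes negative, rises to at least $c_3\Lambda^2/2$, and returns to a prepared state in finite time. This repeats forever. ∎

### 4.3. Consequences for particular distributions

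#### 4.3.1. Stretched exponential distributions

**Corollary 4.5.** *Let $g\propto\exp(-c|\eta-\bar\eta|^\kappa)$, with $c,\kappa>0$ and $\bar\eta\in\mathbb R$ fixed. For all sufficiently large $K$:*

- *if $\kappa<1/3$, the conclusions of Theorem 4.1(a) hold;*
- *if $\kappa>1/3$, the conclusions of Theorem 4.1(b) hold, and the asynchronous state is linearly unstable;*
- *if $\kappa=1/3$, that state is linearly stable for $c<3\Lambda_c\approx5.75$ and linearly unstable for $c>3\Lambda_c$.*

*Proof.* We have $\Lambda\sim c\kappa B^{\kappa-1/3}$. Apply Theorems 2.2 and 4.1. ∎

#### 4.3.2. Gaussian distribution

**Corollary 4.6.** *Let $g$ be Gaussian with mean $\bar\eta$ and standard deviation $\sigma$.*

1. *Fix any $\bar\eta\in\mathbb R$ and $\sigma>0$. For all sufficiently large $K$, the asynchronous state is linearly unstable and the conclusions of Theorem 4.1(b) hold. With constants depending on $\bar\eta$ and $\sigma$,*
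$$\max h-\min h\asymp(\log K)^2,\qquad T=\tfrac32\log\log K+O(1).$$
2. *Fix $\bar\eta<0$ and $K>0$. The conclusions of Theorem 4.1(a) hold for all sufficiently small and all sufficiently large $\sigma$.*

*Proof.* Here $\alpha=B(B-\bar\eta)/\sigma^2$, so $\Lambda\to\infty$ as $K\to\infty$. By (2.4), $B\sim\sigma\sqrt{2\log K}$. This proves part 1.

For part 2 we use Proposition 4.2. As $\sigma\to0$, take $d=|\bar\eta|/4$. Then $B+du-\bar\eta\ge d(u+4)$, so $F(B-d)$ and all the weighted derivatives tend to zero. As $\sigma\to\infty$, take $d=\sigma$. Then $B\le Kr_0(0)=O(\sqrt\sigma)$, the weighted derivatives are $O(1/\sigma)$, and $KF\le K\le d$. ∎

Fix a negative mean input and a width $\sigma_1$, and take $K$ large. The population is then asynchronous at small $\sigma$, oscillates at $\sigma_1$, and is asynchronous again at large $\sigma$. Gaussian heterogeneity therefore has a diversity-induced transition to synchrony without gap junctions.

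#### 4.3.3. Rational and $q$-Gaussian distributions

With $\xi=(\eta-\bar\eta)/\Delta$ and $\beta_n=2^{1/n}-1$, the approximations used in [1] are
$$G_n\propto(1+\beta_n\xi^2)^{-n},\qquad Q_n\propto(1+\xi^{2n})^{-1}.$$
Each leads to $n$ complex differential equations, coupled to the synaptic equation.

**Corollary 4.7.** *For every rational probability density, the conclusions of Theorem 4.1(a) hold for all sufficiently large $K$.*

*Let $K^*(g)$ be the supremum of the couplings that admit a nonconstant entire solution. For fixed $\bar\eta\in\mathbb R$ and $\Delta>0$, as $n\to\infty$,*
$$\log K^*(G_n)=5n\log n+O(n),\qquad\log K^*(Q_n)=6n\log n+O(n).$$

*Proof.* For a rational density, $\alpha(\eta)$ tends to an integer that is at least $2$. So $\Lambda\to0$, which proves the first claim.

The tail exponents of $G_n$ and $Q_n$ are
$$\alpha(\eta)=\frac{2n\eta}{\eta-\bar\eta}\cdot\frac z{1+z},\qquad\text{with }z=\beta_n\xi^2\text{ and }z=\xi^{2n},\text{ respectively.}$$
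They satisfy Definition 1.2 with constants independent of $n$. For $G_n$ this uses $n\beta_n\ge\log2$. For $Q_n$ it uses the boundedness of $n^3\xi^{-2n}$ for $\xi\ge2$.

For a suitable $\eta_0$ we have $\alpha(\eta)\le3n$ on $[\eta_0,\infty)$. Also $\alpha\ge n$ when $B\asymp n^3$ and $n$ is large. So Theorem 4.1(a) applies for all $B\ge(3n/\Lambda_-)^3$, and Theorem 4.1(b) applies at $B=(n/\Lambda_+)^3$.

At both of these values $\Lambda\asymp1$, and (2.4) gives $\log K=-\log g(B)+O(1)$. The normalizing constants of both families are bounded above and below. Inserting $\xi\asymp n^3$ and $\beta_n\asymp1/n$ proves the formulas. ∎

In particular, a $q$-Gaussian model needs
$$n\ge\Big(\frac15-o(1)\Big)\frac{\log K}{\log\log K}$$
complex equations to oscillate at all at a large coupling $K$, although the Gaussian population oscillates there.

## 5. Discussion & conclusion

The qualitative agreement between Lorentzian and Gaussian inhibitory populations reported in [1] does not extend to all coupling strengths. Replacing the Lorentzian by another fixed rational density does not restore it. This applies to every $q$-Gaussian $G_n$ and to every finite Lorentzian mixture of the kind used in [5]. Nor do moments locate the boundary: a tail $\exp(-\eta^{1/4})$ has finite moments of all orders, yet it becomes asynchronous under strong inhibition, as the Lorentzian does.

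These results are compatible with numerical phase diagrams over a bounded range of couplings. For a Gaussian with $\bar\eta<0$, the argument principle in section 2.2 shows that linear instability requires $Kg(0)>4$. This means $K>4\sqrt{2\pi}\,\sigma e^{\bar\eta^2/(2\sigma^2)}$, so the unstable region advances into negative mean inputs only slowly. The volleys also recruit few neurons, since the mean number of spikes per neuron and period is of order $\alpha^2/K$. Our theorems take the limit of infinite population size first.

We have not optimized $\Lambda_-$ and $\Lambda_+$, and between them we determine only the linear threshold $\Lambda_c$. It remains open whether the periodic solution is unique and orbitally stable, and whether the critical tail survives the addition of gap junctions.
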